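\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assumption}[theo]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[1]{\langle #1\rangle}
\numberwithin{equation}{section}

\title{One Noise for All: A Distribution-Free Reduction\\ of Kernel Regression to the Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

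\begin{document}
\maketitle

\begin{abstract}
The sharpest results on adaptive estimation assume Gaussian noise, whereas learning theory allows the noise distribution to be unknown and to vary arbitrarily with the input. We show that the second setting reduces to the first. There is a randomized relabeling of the sample which turns {\it any} noise with variance at most $\sigma^2$ and Bernstein moments into i.i.d.\ Gaussian noise of variance $(1+o(1))\sigma^2$. It preserves the inputs and the regression function, and it needs no knowledge of the marginal, the smoothness or the noise law. For every bounded kernel and every source exponent $r>0$, its total variation error is at most $n^{-\min(r,1/2)}$ up to logarithms. This order is optimal for $r\le 1/2$, and no such reduction exists for $r=0$. Risk bounds in all moments carry over from Gaussian noise with their exact constants, and so does adaptivity. The result follows from a theorem on linear models whose dimension may be as large as $n/\mathrm{polylog}(n)$.
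\end{abstract}

\section{Introduction and Motivation}

Let $(X_i,Y_i)_{i\le n}$ be an i.i.d.\ sample from a distribution $\rho$ on $\X\times\R$ with input marginal $\nu$, and write
\[ Y_i=f_\rho(X_i)+\eps_i\,,\qquad \E[\eps_i|X_i]=0\,. \]
The function $f_\rho$ lies in a separable reproducing kernel Hilbert space $\h$, whose measurable kernel is normalized by $\sup_xK(x,x)\le1$. In the standard model \cite{CDV,BM}, all that is known about the noise is
\begin{equation}\label{bern}
\E\big[\,|\eps_i|^k\,\big|\,X_i\big]\le\tfrac12\,k!\,\sigma^2M^{k-2}\,,\qquad k\ge2\,.
\end{equation}
The noise may be skewed or discrete, and its law may be any measurable function of the input. We take $M\ge\sigma$, so that $N(0,\sigma^2)$ satisfies \eqref{bern}. Smoothness is measured by the source sets
\[ \Omega_\nu(r,R)=\{B^rg:\ \|g\|_\h\le R\}\,,\qquad B=\int K_x\otimes K_x\,d\nu(x)\,. \]

M\"ucke \cite{Mu} proved that a version of Lepskii's principle is minimax adaptive in this model up to a power of $\log\log n$, with a rule that depends on the confidence level. For Gaussian white noise more is known: adaptation in expectation without any loss \cite{Lep,Birge}, and oracle inequalities with leading constant one \cite{Kneip}. The closing question of \cite{Mu} is how the white noise approach can be carried over to kernel methods.

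One could reprove the Gaussian theorems one at a time. We ask instead whether the {\it data} can be converted. The aim is to compute from the sample new labels $Y_i'$ such that, jointly with the inputs and up to a small error in total variation,
\begin{equation}\label{goal}
Y_i'=f_\rho(X_i)+\sqrt{1+\delta}\,\sigma\,\xi_i\,,\qquad \xi_i\ \text{i.i.d.}\ N(0,1)\,,
\end{equation}
with $\delta$ small. Given the inputs, \eqref{goal} is a Gaussian sequence model in the eigenbasis of the Gram matrix, so any Gaussian procedure can be applied to it as it stands.

The central limit theorem does not give \eqref{goal}. Linear statistics of the labels have an unknown covariance, and their normal approximation in total variation fails in general beyond dimension $\sqrt n$. For small $r$, almost $n$ directions can carry information. Nor can the labels be converted one at a time: Proposition~\ref{prop:lower} shows that a single isolated label is already an obstruction.

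{\bf Contribution:} We construct such a conversion.
\begin{enumerate}
\item In every linear model with leverage below $1/\mathrm{polylog}(n)$, unknown heteroscedastic noise can be replaced by Gaussian noise of variance $(1+\delta)\sigma^2$, with an error smaller than any power of $n$ (Theorem~\ref{theo:linear}).
\item In kernel regression, one relabeling achieves \eqref{goal} for all marginals, all noise laws and all $r>0$ (Theorem~\ref{theo:kernel}). For $r\le\frac12$ its error is optimal up to logarithms.
\item Gaussian noise is asymptotically least favorable, with exact constants, simultaneously for all source conditions, interpolation norms and moments (Corollary~\ref{cor:oneforall}).
\end{enumerate}

Section~\ref{sec:walk} constructs an inefficient estimator whose error is Gaussian whatever the noise. Section~\ref{sec:main} uses it to obtain the main results. Examples follow in Section~\ref{sec:ex}, and earlier work is discussed in Section~\ref{sec:disc}. All proofs are in the Appendix.

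Throughout, $n\ge3$, $|\cdot|$ is the Euclidean norm and $\TV(P,Q)=\sup_E|P(E)-Q(E)|$. For random variables, $\TV$ refers to their laws. Auxiliary random variables are drawn independently of everything else.

\section{An Estimator with Gaussian Error}\label{sec:walk}

Let $V\subset\R^n$ be a subspace of dimension $d\ge 1$. Let $v_1,\dots,v_n\in\R^d$ be the rows of a matrix whose columns are an orthonormal basis of $V$. Then $\sum_iv_iv_i^\top=I$, and the elements of $V$ are the vectors $(\ip{v_i,\theta})_{i\le n}$. The {\it leverage}
\[ h=h(V):=\max_i|v_i|^2 \]
is the largest diagonal entry of the orthogonal projection onto $V$.

In this section $Y_i=\ip{v_i,\theta}+\eps_i$, where the $\eps_i$ are independent, centered and bounded by $L$ in absolute value. Consider the stochastic sign update
\begin{equation}\label{walk}
\hat\theta\ \longleftarrow\ \hat\theta+\gamma\,S\,E\,v_i\,,\qquad
\PP(S=\pm1)=\frac12\Big(1\pm\frac{[Y_i-\ip{v_i,\hat\theta}]}{4L}\Big)\,,
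\end{equation}
where $E$ is standard exponential and $[\cdot]$ denotes clipping to $[-2L,2L]$. Unless clipping occurs, the law of $S$ is affine in $Y_i$, so the noise distribution drops out. The exponential step length is chosen because of the following identity.

\begin{lem}\label{lem:inv}
Let $b,\kappa>0$. The signed kernel on $\R$ which moves $x$ to $x\pm bE$ with weights $\frac12(1\mp bx/\kappa)$ leaves $N(0,\kappa)$ invariant.
\end{lem}

Apart from clipping, \eqref{walk} therefore preserves the law $N(\theta,4L\gamma I)$ exactly, for every $v_i$ and every noise distribution. A small part of the sample suffices to reach this equilibrium.

\begin{prop}\label{prop:walk}
There are numerical constants $c,C>0$ with the following property. Let $\delta\in(0,\frac1{12}]$, let $m\ge\log_2n$ be an integer, let $L\ge m$, and put
\[ \kappa=\frac{16L^2(300m^2+1)}{\delta m}\,. \]
If $\kappa h\le c$, there are a set $I_*\subset\{1,\dots,n\}$ with
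$\Gamma_*:=\sum_{i\in I_*}v_iv_i^\top\succeq(1-2\delta)I$
and a randomized estimator $\tilde\theta$, using only the labels outside $I_*$, such that
\[ \TV\big(\tilde\theta,\,N(\theta,2\kappa I)\big)\le Cn^2e^{-m} \]
for all $\theta\in\R^d$ and all noise distributions as above.
\end{prop}

The variance $2\kappa$ is far larger than that of least squares. The estimator $\tilde\theta$ will serve only as an auxiliary device.

\section{Gaussian Relabeling}\label{sec:main}

To transfer unbounded losses we need a notion of distance finer than total variation. We use the one familiar from differential privacy.

\begin{defi}
Two laws $P,Q$ are $(\Delta,\eta)$-close if $P(E)\le e^\Delta Q(E)+\eta$ and $Q(E)\le e^\Delta P(E)+\eta$ for all events $E$.
\end{defi}

Closeness implies $\TV(P,Q)\le\Delta+\eta$. Integration over level sets gives
\begin{equation}\label{layer}
\E_PF\le e^\Delta\,\E_QF+\eta\sup F\qquad\text{for all measurable }F\ge0\,.
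\end{equation}
In particular, closeness is preserved by Markov kernels.

\begin{assumption}\label{ass}
The variables $\eps_1,\dots,\eps_n$ are independent and centered, and $\E|\eps_i|^k\le\frac12k!\,\sigma^2M^{k-2}$ for all $k\ge2$. They need not be identically distributed.
\end{assumption}

We first describe the construction informally. After subtracting a preliminary fit we have residuals $y_i$ with small means $g_i=\ip{v_i,\vartheta}$. For $\tau$ slightly larger than $\sigma$, consider
\[ \sum_iy_iv_i+N\Big(0,\ \sum_i(\tau^2-y_i^2)v_iv_i^\top\Big)\,. \]
Some of the terms $\tau^2-y_i^2$ are negative, but with high probability the whole matrix is positive. Observation $i$ contributes the factor $e^{zy_i-z^2y_i^2/2}=1+zy_i+O(z^3)$ to the Laplace transform. The expectation of $1+zy_i$ does not depend on the noise law. In high dimension, however, the remainder cannot be neglected.

We cancel it by replacing $y_i$, with a small probability $w$, by a draw from a wide and almost uniform distribution. A slight perturbation of that distribution adjusts all moments up to order $m\asymp\log n$ and adds almost no variance. The result is free of the unknown noise law, but it contains rare jumps of our own making.

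To remove these, we arrange for their law to be an exponential family in $g_i$. Let $\upsilon$ be the uniform distribution on $[-U,U]$, and set
\begin{equation}\label{tilt}
q_0=(1-w)\,\mathrm{Dirac}_0+w\,\upsilon\,,\qquad q_g(du)\propto e^{gu/\tau^2}q_0(du)\,.
\end{equation}
If $G_i\sim N(g_i,\tau^2)$ and $N_i\sim q_{g_i}$ are independent, then $\sum_i(G_i+N_i)v_i$ is a {\it sufficient} statistic for $\vartheta$. From it the Gaussian variables $G_i$ can be resampled without knowing $\vartheta$.

The law $q_g$ is nonlinear in $g$. To produce it we need accurate, {\it independent}, unbiased estimates of $g_i$, but only at the few indices where a replacement occurs. Proposition~\ref{prop:walk} supplies them. The next lemma is the precise statement for one observation.

\begin{lem}\label{lem:one}
There are numerical constants $c_1\in(0,1)$ and $C_1\ge1$ with the following property. Let $m\ge1$ be an integer, let $L,\tau\ge1$, and let
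\[ U\ge2Lm^2\,,\qquad \frac{C_1L^3m^8}{U^3}\le w\le\frac12\,,\qquad a=\frac{c_1}{m^2U}\,,\qquad \Omega=e^8U^2\,. \]
There is a probability distribution $\Pi(\cdot\,|\,y,W_1,\dots,W_m)$ on $[-U,U]$, defined for $|y|\le2L$ and $|W_j|\le a/2$, such that the following holds. Suppose that $y,W_1,\dots,W_m$ are independent, obey these bounds, and have a common mean $g$ with $|g|\le a/4$. With probability $1-w$ set $(u,t)=(y,y^2)$. Otherwise draw $u$ from $\Pi$ and set $t=0$. Then
\[ \TV\big(u+\sqrt{\Omega-t}\;\xi\,,\ g+N+\sqrt\Omega\;\xi\big)\le2e^{-m}\,,\qquad N\sim q_g\,,\quad\xi\sim N(0,1)\,. \]
\end{lem}

The large variance $\Omega$ appears on both sides and is not used up. Hence the same Gaussian component can serve all $n$ observations in turn.

\subsection{Main Results}

\begin{theo}\label{theo:linear}
There is a constant $C$, depending only on $M/\sigma$, with the following property. Let $\delta,\eta\in(0,1]$ and $\ell=\log(n/\eta)$, and let $V\subset\R^n$ be a subspace with
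\begin{equation}\label{lev}
h(V)\le\frac{\delta^3}{C\,\ell^{50}}\,.
\end{equation}
Then there is a Markov kernel $Y\mapsto Y'$ on $\R^n$, depending only on $(V,\sigma,M,\delta,\eta)$, such that for every $\mu\in\R^n$ and every noise satisfying Assumption~\ref{ass}, the input $Y=\mu+\eps$ yields an output whose law is $(\Delta,\eta)$-close to
\[ N\big(\mu,(1+\delta)\sigma^2I_n\big)\,,\qquad\text{provided that}\quad \Delta:=C\sqrt{\frac\ell\delta}\ \frac{\dist(\mu,V)}\sigma\le1\,. \]
In particular, the total variation error is at most $\eta$ for every $\mu\in V$.
\end{theo}

For kernel regression we take as $V$ the span of those eigenvectors of $(K(X_i,X_j)/n)_{i,j}$ whose eigenvalue exceeds
\[ \lam_n=\frac{C\,\ell^{50}}{\delta^3\,n}\,, \]
with $C$ as in \eqref{lev}. The error is expressed through the approximation error
\[ \A(\lam)=\big\|\lam^{1/2}(B+\lam)^{-1/2}f_\rho\big\|_\h\,. \]
For $f_\rho\in\Omega_\nu(r,R)$ we have $\A(\lam)\le R\lam^{\min(r,1/2)}$. Let $\rho_{f,\tau}$ denote the law of $(X,f(X)+\tau\xi)$, where $X\sim\nu$ and $\xi\sim N(0,1)$ are independent.

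\begin{theo}\label{theo:kernel}
Let $\delta,\eta\in(0,1]$. There is a randomized relabeling $(X_i,Y_i)_{i\le n}\mapsto(X_i,Y_i')_{i\le n}$, depending only on $(K,\sigma,M,\delta,\eta)$, with the following property. For every $\rho$ satisfying \eqref{bern} and $f_\rho\in\h$, the law of the new sample is $(\Delta,2\eta)$-close to
\[ \rho_{f_\rho,\sqrt{1+\delta}\,\sigma}^{\otimes n}\,,\qquad\text{provided that}\quad\Delta:=C'\,\frac{\ell^{26}}{\delta^2}\,\frac{\A(\lam_n)}\sigma\le1\,. \]
The constant $C'$ depends only on $M/\sigma$.
\end{theo}

Nothing is assumed about the marginal, the eigenvalues or the eigenfunctions. For asymptotic statements we fix
\begin{equation}\label{choice}
\delta_n=1/\log n\,,\qquad\eta_n=n^{-\log n}\,.
\end{equation}
With this choice, uniformly in $\nu$, in the noise law and in $f_\rho\in\Omega_\nu(r,R)$,
\begin{equation}\label{rate}
\Delta=O\big(n^{-\min(r,1/2)}\,\mathrm{polylog}(n)\big)\,.
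\end{equation}

The limiting variance $\sigma^2$ cannot be lowered. The original noise may be $N(0,\sigma^2)$, and randomization cannot make two hypotheses easier to distinguish. The next result shows that an approximation error is also unavoidable. It applies even to randomizations which alter the inputs.

\begin{prop}\label{prop:lower}
For $\tau,c_0>0$ there are $c,t_0>0$, depending only on $(\tau,c_0,\sigma,M)$, with the following property. Let $\psi:\X\to[0,1]$ satisfy $\nu(\psi>0)\le1/n$ and $\nu(\psi=1)\ge c_0/n$, and let $0<t\le t_0$. For every Markov kernel $T$ and every $\tau'\in(0,\tau]$, there is a $\rho$ with marginal $\nu$, satisfying \eqref{bern} and $f_\rho\in\{0,-t\psi\}$, such that
\[ \TV\big(T\rho^{\otimes n},\,\rho_{f_\rho,\tau'}^{\otimes n}\big)\ge c\,t\,. \]
\end{prop}

\subsection{One Noise for All}

For a set $\mathcal P$ of marginals, let $\M(r,R,\mathcal P)$ consist of all $\rho$ with $\nu\in\mathcal P$, $f_\rho\in\Omega_\nu(r,R)$ and \eqref{bern}. Let $\G(r,R,\mathcal P)$ be the subclass with $N(0,\sigma^2)$ noise. Given any estimator $\hat f_n$, we relabel with the parameters \eqref{choice} and define
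\[ \tilde f_n=\sqrt{1+\delta_n}\ \hat f_n\Big(\big(X_i,\,Y_i'/\sqrt{1+\delta_n}\,\big)_{i\le n}\Big)\,. \]

\begin{cor}\label{cor:oneforall}
Suppose that $\|\hat f_n\|_\h$ is bounded by a fixed power of $n$. Then, for all $r,R,p,A>0$, all $s\in[0,\frac12]$ and all $\mathcal P$,
\[ \sup_{\rho\in\M(r,R,\mathcal P)}\E\|B^s(\tilde f_n-f_\rho)\|_\h^p\le(1+o(1))\sup_{\rho\in\G(r,R,\mathcal P)}\E\|B^s(\hat f_n-f_\rho)\|_\h^p+O(n^{-A})\,. \]
The map $\hat f_n\mapsto\tilde f_n$ depends on none of $r,R,p,A,s,\mathcal P$.
\end{cor}

\section{Specific Examples}\label{sec:ex}

{\bf (1) The regular case}

Suppose that the eigenvalues of $B$ are of order $j^{-b}$ with $b>1$. The minimax rate in the norm $\|B^s\cdot\|_\h$ is
\[ a_n=R\Big(\frac{\sigma^2}{R^2n}\Big)^{\frac{b(r+s)}{2br+b+1}}\,, \]
see \cite{BM}. Adaptivity in Lepskii's sense, as formulated in \cite[Section~5]{Mu}, concerns the quantities
\[ \limsup_{n\to\infty}\ a_n^{-1}\sup_\rho\big(\E\|B^s(\hat f_n-f_\rho)\|_\h^p\big)^{1/p} \]
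for a single sequence of estimators, as $(r,b,R,s,p)$ varies. By Corollary~\ref{cor:oneforall} and the inclusion $\G\subset\M$, a family of bounds on these quantities is attained by a polynomially bounded estimator under \eqref{bern} {\it if and only if} it is attained by one under Gaussian noise. The unknown noise distribution thus costs no $\log\log n$ factor, no dependence on a confidence level, and not even a constant factor.

To see that \eqref{rate} is sharp, take $\X=\mathbb N$, $K(x,x')=1_{\{x=x'\}}$ and $\nu(j)\propto j^{-b}$. Then $B$ is diagonal with eigenvalues $\nu(j)$. Let $j$ be the first index with $\nu(j)\le1/n$, so that $\nu(j)\ge2^{-b}/n$ for large $n$. Apply Proposition~\ref{prop:lower} with $\psi=1_{\{j\}}$ and $t=\min(t_0,R\nu(j)^r)$. Every randomization has worst-case error at least $cn^{-r}$, even if it knows $\nu$ and may inflate the variance by any fixed factor. For $0<r\le\frac12$ this matches \eqref{rate} up to logarithms. For $r=0$, that is, on a ball of $\h$, the error cannot tend to zero.

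\medskip
{\bf (2) Sobolev classes}

Let $\X$ be the $D$-dimensional torus, and let $\nu$ have an unknown density between known bounds $c_0$ and $1/c_0$. Let $f_\rho$ lie in a Sobolev ball of order $\alpha>0$. We take as $V$ the vectors of values of the trigonometric polynomials of degree at most $N$ in each variable, and put $d=(2N+1)^D$.

The real trigonometric basis $\phi$ satisfies $|\phi(x)|^2=d$. By Proposition~\ref{prop:chernoff}, $\sum_i\phi(X_i)\phi(X_i)^\top\succeq\frac{c_0n}2I$ except with probability $de^{-c_0n/(8d)}$, and in that case $h(V)\le2d/(c_0n)$. With \eqref{choice}, condition \eqref{lev} therefore allows $d=n/\mathrm{polylog}(n)$. The expected squared distance of $(f_\rho(X_i))_i$ from $V$ is $O(nN^{-2\alpha})$. Theorem~\ref{theo:linear} gives one relabeling with total variation error
\[ O\big(n^{1/2-\alpha/D}\,\mathrm{polylog}(n)\big)\qquad\text{for all }\alpha>D/2\,. \]

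Conversely, a smooth bump $\psi$ of width of order $n^{-1/D}$ has Sobolev norm $O(n^{\alpha/D-1/2})$. Proposition~\ref{prop:lower} then gives the lower bound $c\min(1,n^{1/2-\alpha/D})$. Hence the noise can be made Gaussian if and only if $\alpha>D/2$, and the rate is optimal up to logarithms for every such $\alpha$.

\medskip
{\bf (3) Linear models of large dimension}

Let $Y=\mathbf X\theta+\eps$, where the $n\times d$ matrix $\mathbf X$ has full column rank and leverage $O(d/n)$. If $d\le c\,\delta^3n/\ell^{50}$, then least squares on the new labels is within $\eta$ in total variation of
\[ N\big(\theta,(1+\delta)\sigma^2(\mathbf X^\top\mathbf X)^{-1}\big)\,, \]
uniformly in $\theta\in\R^d$ and in the noise laws. Every test or confidence set for the Gaussian linear model keeps its level and power up to $\eta$, including those formed after model selection.

Least squares on the original labels has no such property. In a one-way layout with $d$ equal groups and centered exponential noise, each group mean has skewness $2\sqrt{d/n}$. This is detectable from the $d$ means as soon as $d^2/n\to\infty$; compare \cite{Portnoy}.

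\section{Discussion}\label{sec:disc}

\begin{enumerate}
\item The balancing principle for kernel methods was developed in \cite{DPR,LMP,Mu,BMM}. These papers analyze a specific rule by concentration inequalities. Finer results, such as \cite{Kneip,LW}, assume white noise. Corollary~\ref{cor:oneforall} shows that the difference in noise assumptions has no effect on what can be achieved. It does not remove the randomness of the design: the Gaussian sequence model we obtain lives in the empirical eigenbasis.

\item The closest literature concerns asymptotic equivalence in Le Cam's sense. Gaussian regression is compared with white noise in \cite{BL,BCLZ,Reiss,Meister,JMR}, and with an unknown smooth variance function in \cite{Carter}. Grama and Nussbaum \cite{GN98,GN02} treat non-Gaussian responses from a {\it known} regular family on a one-dimensional grid. Cai and Zhou \cite{CZ} allow i.i.d.\ errors with an unknown symmetric law and show that local medians form an approximately Gaussian experiment. Lou, Bresler and Pananjady \cite{LBP} use signed kernels to convert a single observation from certain known families, at the price of a larger variance.

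To our knowledge, no earlier reduction to Gaussian regression allows an unknown noise law that changes from point to point. Our statement is one-sided, and necessarily so, because \eqref{bern} includes noiseless data.

\item Several ingredients have precedents. Localization by a preliminary estimator is standard in equivalence proofs \cite{Nussbaum}. Comparing $e^{zy-z^2y^2/2}$ with $1+zy$ is the device in McLeish's proof of the martingale central limit theorem \cite{McLeish}, and we exchange observations one at a time as Lindeberg did. Hermite expansions are a standard way to turn matching moments into total variation bounds \cite{CL}. Simulating a function of an unknown mean from independent copies is the idea behind Bernoulli factories \cite{KO}.

Other random walks preserving a Gaussian law are used in discrepancy theory \cite{LSS}, and \eqref{walk} resembles the Barker proposal \cite{LZ}. Our contraction estimate uses triangular truncation, as in the analysis of Kaczmarz methods \cite{OZ}.

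\item The results are of theoretical nature. The exponent $50$ has not been optimized, and we make no claim about the computational cost of the final resampling step. As in \cite{Mu}, the bounds $\sigma$ and $M$ must be known, and the relabeling gives up any advantage from noise that is more benign than these bounds. We leave open whether $\delta=0$ is possible, and what the optimal error is for general kernels when $r>\frac12$.
\end{enumerate}

\appendix

\section{Proofs of Section \ref{sec:walk}}

\begin{proof}[Proof of Lemma \ref{lem:inv}]
Let $x\sim N(0,\kappa)$. The Fourier transform of the image measure is
\[ \E\Big[e^{i\zeta x}\Big(\frac{1-bx/\kappa}{2(1-ib\zeta)}+\frac{1+bx/\kappa}{2(1+ib\zeta)}\Big)\Big]
=\frac{\E\big[e^{i\zeta x}(1-ib^2\zeta x/\kappa)\big]}{1+b^2\zeta^2}\,. \]
Since $\E[xe^{i\zeta x}]=i\kappa\zeta\,\E e^{i\zeta x}$, this equals $\E e^{i\zeta x}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:walk}]
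Put
\[ J=300m^2\,,\qquad \pi=\frac\delta{J+1}\,,\qquad \varrho=\frac1{\pi m}\,,\qquad\gamma=4L\varrho\,. \]
Then $\kappa=4L\gamma=\gamma^2/\varrho$. As $L\ge m$, the assumption $\kappa h\le c$ gives $\pi/h\ge16m/c$ and, for $c\le1$, also $\varrho h\le\frac12$.

{\bf Step 1: The estimator.} Assign each index independently to one of the sets $I_0,\dots,I_J$, each with probability $\pi$, and otherwise to $I_*$. Let $\Gamma_j=\sum_{i\in I_j}v_iv_i^\top$. By Proposition~\ref{prop:chernoff},
\begin{equation}\label{batch}
\tfrac\pi2I\preceq\Gamma_j\preceq2\pi I\,,\qquad j=0,\dots,J\,,
\end{equation}
fails with probability at most $2(J+1)ne^{-\pi/(8h)}$. This is less than $1$ if $c$ is small. We fix a deterministic partition satisfying \eqref{batch}. Then $\Gamma_*=I-\sum_j\Gamma_j\succeq(1-2\delta)I$.

Start from $\hat\theta_0=\Gamma_0^{-1}\sum_{i\in I_0}Y_iv_i$. Apply \eqref{walk} once for each index of $I_1$, then for each index of $I_2$, and so on. We renumber these indices as $k=1,\dots,n'$ and write $e_k=\hat\theta_k-\theta$. Finally, set $\tilde\theta=\hat\theta_{n'}+N(0,\kappa I)$.

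We realize the product $SE$ in \eqref{walk} as $Q(x,u)$, where $x=[Y_k-\ip{v_k,\hat\theta_{k-1}}]/(4L)$, $u$ is uniform on $(0,1)$, and
\[ Q(x,u)=\log\frac{2u}{1-x}\quad\text{if }u\le\frac{1-x}2\,,\qquad Q(x,u)=\log\frac{1+x}{2(1-u)}\quad\text{otherwise}\,. \]
As a function of $x\in[-\frac12,\frac12]$, $Q$ is continuous and piecewise smooth, with derivative in $[\frac23,2]$. For the analysis, run a second chain with the same labels and uniform variables, starting from an independent error $e_0^*\sim N(0,\kappa I)$. Denote its errors by $e_k^*$.

{\bf Step 2: The second chain stays Gaussian.} Let $e$ be the current error. If $|\ip{v_k,e}|\le L$, there is no clipping, and averaging over $\eps_k$ gives
\[ \PP(S=\pm1\,|\,e)=\tfrac12\big(1\mp\ip{v_k,e}/(4L)\big)\,. \]
In the coordinate $\ip{v_k,e}/|v_k|$ this is the kernel of Lemma~\ref{lem:inv} with $b=\gamma|v_k|$, and the orthogonal coordinates do not move. (If $v_k=0$, nothing moves.) Hence one step changes the law $N(0,\kappa I)$ in total variation by at most
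\[ C\,\E\big[(1+|\ip{v_k,e}|)1_{\{|\ip{v_k,e}|>L\}}\big]\le Ce^{-m}\,,\qquad e\sim N(0,\kappa I)\,, \]
because $\ip{v_k,e}$ has variance at most $\kappa h\le c$. By induction, $\TV(e_k^*,N(0,\kappa I))\le Cke^{-m}$. It follows that $|\ip{v_k,e^*_{k-1}}|\le L$ for all $k$, except with probability $Cn^2e^{-m}$.

{\bf Step 3: The first chain is not clipped.} Let $\zeta_k$ be the $k$-th product $SE$ of the first chain minus its conditional expectation given the past. Define
\[ \bar e_0=e_0\,,\qquad\bar e_k=(I-\varrho v_kv_k^\top)\bar e_{k-1}+\gamma\zeta_kv_k\,. \]
If $|\ip{v_k,\bar e_{k-1}}|\le L$ for all $k$, then by induction $e_k=\bar e_k$ for all $k$ and no clipping occurs.

Fix $k$ and define deterministic vectors by $w_{k-1}=v_k$ and $w_{j-1}=(I-\varrho v_jv_j^\top)w_j$. Then
\[ \ip{v_k,\bar e_{k-1}}=\ip{w_0,e_0}+\gamma\sum_{j<k}\ip{w_j,v_j}\zeta_j\,. \]
From $|w_{j-1}|^2\le|w_j|^2-\varrho\ip{w_j,v_j}^2$ we get $|w_0|^2\le h$ and $\gamma^2\sum_j\ip{w_j,v_j}^2\le\gamma^2h/\varrho=\kappa h$.

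The first term is a linear combination of the $\eps_i$, $i\in I_0$, whose squared coefficients sum to $w_0^\top\Gamma_0^{-1}w_0\le2h/\pi$. By Hoeffding's inequality it exceeds $L/2$ in absolute value with probability at most $2e^{-\pi/(16h)}\le2e^{-m}$.

The $\zeta_j$ are martingale differences with $|\zeta_j|\le E_j+\frac12$, where $E_j$ is standard exponential given the past. Thus $\E[e^{x\zeta_j}|\text{past}]\le e^{Cx^2}$ for $|x|\le\frac14$. By the exponential Markov inequality, the second term exceeds $4m\sqrt{\kappa h}$ in absolute value with probability at most $Ce^{-m}$. For $c\le\frac1{64}$ this threshold is at most $L/2$. A union bound over $k$ shows that the first chain is clipped with probability at most $Cne^{-m}$.

{\bf Step 4: Contraction.} Suppose that neither chain is clipped, and let $z_k=e_k-e_k^*$ and $a_k=\ip{v_k,z_{k-1}}$. By the bounds on the derivative of $Q$,
\[ z_k=z_{k-1}-\alpha_k\varrho\,a_kv_k\quad\text{with }\alpha_k\in[\tfrac23,2]\,,\qquad\text{so}\quad|z_k|^2\le|z_{k-1}|^2-\tfrac23\varrho\,a_k^2\,. \]
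Consider one batch, and let $z$ be the difference at its start. With indices restricted to that batch,
\[ \ip{v_k,z}=a_k+\varrho\sum_{j<k}\ip{v_k,v_j}\alpha_ja_j\,. \]
The Gram matrix of the batch has norm at most $2\pi$. By dyadic subdivision, its strictly lower triangular part is a sum of at most $\lceil\log_2n\rceil\le m$ matrices, each made of submatrices with disjoint rows and disjoint columns. This part therefore has norm at most $2\pi m$. We conclude that
\[ \frac\pi2|z|^2\le\sum_k\ip{v_k,z}^2\le(1+4\pi m\varrho)^2\sum_ka_k^2=25\sum_ka_k^2\,. \]
So each batch multiplies $|z|^2$ by at most $1-\frac1{75m}$, and $|z_{n'}|\le e^{-2m}|z_0|$.

Moreover, $\E|z_0|^2\le2L^2d/\pi+\kappa d\le\kappa n(m+1)$. Since $\TV(N(x,\kappa I),N(x',\kappa I))\le|x-x'|/\sqrt\kappa$,
\[ \TV\big(\tilde\theta-\theta,\ e^*_{n'}+N(0,\kappa I)\big)\le Cn^2e^{-m}+e^{-2m}\sqrt{n(m+1)}\,. \]
Together with Step 2 this proves the claim.
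\end{proof}

\section{Proofs of Section \ref{sec:main}}

\begin{proof}[Proof of Lemma \ref{lem:one}]
{\bf Step 1: Two small functionals.} Equip the polynomials $F$ of degree at most $m$ with the supremum norm on $[-U,U]$. By Markov's inequality for polynomials, $\|F^{(j)}\|\le\beta^j\|F\|$ with $\beta=m^2/U\le1/(2L)$. Write $\partial$ for differentiation and define
\begin{align*}
\Phi_y(F)&=(1-w)\Big(F(0)+yF'(0)-\big(e^{y\partial-y^2\partial^2/2}F\big)(0)\Big)\,,\\
\Psi_g(F)&=\int F(g+u)\,q_g(du)-(1-w)\big(F(0)+gF'(0)\big)-w\int F\,d\upsilon\,.
\end{align*}
Both vanish on constants, and $\Psi_0=0$. If $\E y=g$, then
\begin{equation}\label{match}
(1-w)\,\E\big(e^{y\partial-y^2\partial^2/2}F\big)(0)+w\int F\,d\upsilon+\E\Phi_y(F)+\Psi_g(F)=\int F(g+u)\,q_g(du)\,.
\end{equation}

The entire function $e^{x-x^2/2}-1-x$ has a zero of order three at $0$. Hence $\|\Phi_y\|\le C(L\beta)^3$ for $|y|\le2L$.

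Now let $g$ be complex with $|g|\le a$, and let $\|F\|\le1$. By \eqref{tilt},
\[ \int F(g+u)\,q_g(du)=\frac{(1-w)F(g)+w\int F(g+u)e^{gu/\tau^2}\upsilon(du)}{1+w\int(e^{gu/\tau^2}-1)\,\upsilon(du)}\,. \]
Taylor's formula gives $F(g)=F(0)+gF'(0)+O(a^2\beta^2)$. For $|u|\le U$ it gives $F(g+u)e^{gu/\tau^2}=F(u)+O(aU)$. The denominator is $1+O(waU)$. For small $c_1$, $\Psi_g$ is therefore holomorphic on $|g|\le a$, and $\|\Psi_g\|\le C(a^2\beta^2+waU)$.

We have $(L\beta)^3=L^3m^6/U^3$, $a\beta=c_1/U^2$ and $aU=c_1/m^2$. Choosing $C_1$ large and $c_1$ small, we obtain
\[ \max\big(\|\Phi_y\|,\|\Psi_g\|\big)\le\frac w{4(m+1)^2}\,. \]

{\bf Step 2: The distribution $\Pi$.} Let $P_0,\dots,P_m$ be the Legendre polynomials, orthonormal for $\upsilon$. They satisfy $\|P_j\|^2=2j+1$, so $\sum_j\|P_j\|^2=(m+1)^2$. The functions
\[ \varphi_y=\sum_{j\le m}\Phi_y(P_j)P_j\,,\qquad\psi_g=\sum_{j\le m}\Psi_g(P_j)P_j \]
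represent $\Phi_y$ and $\Psi_g$ in $L^2(\upsilon)$. They have mean zero and are bounded by $w/4$ on $[-U,U]$. By Cauchy's estimates, $\psi_g=\sum_{j\ge1}\chi_jg^j$ with real functions $\chi_j$ of mean zero and $|\chi_j|\le\frac w4a^{-j}$. Define
\[ \frac{d\Pi}{d\upsilon}=1+\frac1w\Big(\varphi_y+\sum_{j=1}^m\chi_j\,W_1\cdots W_j\Big)\,. \]
This function is at least $\frac12$ and integrates to one.

Its expectation over the $W_j$ differs from the probability density $1+(\varphi_y+\psi_g)/w$ by at most $4^{-m}$. At a cost of $e^{-m}$ in total variation we may thus assume that the latter density is used. Then \eqref{match}, applied to monomials, says that the functions
\begin{equation}\label{gen}
z\mapsto\E e^{zu-z^2t/2}\qquad\text{and}\qquad z\mapsto\E e^{z(g+N)}
\end{equation}
have the same Taylor coefficients up to order $m$.

{\bf Step 3: From moments to total variation.} Let $|u|\le2U$ and $0\le t\le U^2$, and write $e^{zu-z^2t/2}=\sum_jA_j(u,t)z^j$. If $X\sim N(u,\Omega-t)$, then $\E e^{zX-z^2\Omega/2}=e^{zu-z^2t/2}$. Hence the density of $X$ relative to $N(0,\Omega)$, which is square integrable, has the Hermite expansion
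\[ \sum_jA_j(u,t)\,\Omega^{-j/2}\,\mathrm{He}_j(x/\sqrt\Omega)\,. \]
Cauchy's estimate on the circle $|z|=\sqrt j/U$ gives $|A_j|\le(e^{5/2}U)^jj^{-j/2}$ for $j\ge1$. The terms with $j>m$ therefore have squared norm
\[ \sum_{j>m}j!\,A_j^2\,\Omega^{-j}\le\sum_{j>m}e^{-3j}\le e^{-2m}\,. \]
We apply this to $(u,t)$ and to $(g+N,0)$ and take expectations. By \eqref{gen}, the terms with $j\le m$ coincide. The two relative densities thus differ by at most $2e^{-m}$ in $L^2(N(0,\Omega))$, and the total variation distance is at most $e^{-m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:linear}]
By scaling, let $\sigma=1$. After replacing $\delta$ by $\delta/12$, it suffices to treat $\delta\le\frac1{12}$ and the output variance $1+12\delta$. Let $m=\lceil C_0\ell\rceil$ with a large numerical constant $C_0$. Whenever a step of the construction is undefined, the output is $0$.

We use the following fact. Two Gaussian laws with equal covariance and Mahalanobis distance $x\le1$ are $(2x\sqrt m,e^{-m})$-close. Indeed, under either law the log-likelihood ratio against the other is $N(x^2/2,x^2)$. If $V=\{0\}$, this fact shows that we may output pure noise. Assume from now on that $d\ge1$.

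{\bf Step 1: Reduction to $\mu\in V$ and bounded noise.} The randomization starts by adding $N(0,\delta I_n)$ to $Y$. Let $\mu_V$ be the projection of $\mu$ onto $V$. Replacing $\mu$ by $\mu_V$ amounts to shifting this added Gaussian vector by the Mahalanobis distance $\dist(\mu,V)/\sqrt\delta$. It shifts the target law by less. By the fact above, it suffices to prove the total variation bound $Cn^2e^{-m}$ when $\mu=(\ip{v_i,\theta})_i\in V$. The three comparisons then combine to $(\Delta,Cn^2e^{-m})$-closeness, and $Cn^2e^{-m}\le\eta$ for large $C_0$.

From now on $Y_i$ and $\eps_i$ include the added noise, so $\E\eps_i^2\le1+\delta$. By the moment condition there is $L=C(M)m\ge m$ with $\PP(|\eps_i|>L)\le\frac12e^{-2m}$. By Cauchy--Schwarz, $x_i=\E[\eps_i1_{\{|\eps_i|\le L\}}]$ satisfies $|x_i|\le e^{-m}$.

Consider the variable which equals $\eps_i1_{\{|\eps_i|\le L\}}$ with probability $1-e^{-m}$ and $-(e^m-1)x_i$ otherwise. It is centered and bounded by $L$, its variance is at most $1+\delta$, and its law is within $2e^{-m}$ of that of $\eps_i$. At a cost of $2ne^{-m}$ we may therefore assume in the analysis that $|\eps_i|\le L$.

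{\bf Step 2: Parameters.} Let $\kappa\le C(M)m^3/\delta$ be as in Proposition~\ref{prop:walk}, and set
\[ \tau^2=\frac{1+4\delta}{1-2\delta}\,,\quad U=\frac{C_2m^{20}}\delta\,,\quad w=\frac{C_1L^3m^8}{U^3}\,,\quad a=\frac{c_1}{m^2U}\,,\quad\omega=\frac{a^2}{64m}\,,\quad\Omega=e^8U^2\,. \]
Note that $\kappa mw/\omega\le C(M)m^{20}/(\delta U)$. For $C_2=C_2(M)$ large, Lemma~\ref{lem:one} applies and
\begin{equation}\label{par}
8\kappa mw\le\omega\,,\qquad\kappa w\le c\,,\qquad\Omega w\le\delta\,,\qquad48L^2mw\le\delta^2\,,\qquad a^2\le\delta\,,
\end{equation}
with $c$ from Proposition~\ref{prop:walk}. Since $w$ is a constant multiple of $\delta^3m^{-49}$, condition \eqref{lev} with $C$ large gives
\begin{equation}\label{hw}
h\le\frac w{3m}\,.
\end{equation}

{\bf Step 3: Localization.} Compute $\tilde\theta$ from Proposition~\ref{prop:walk}. It is independent of the labels in $I_*$. At a cost of $Cn^2e^{-m}$ we may assume that it is exactly $N(\theta,2\kappa I)$. Adding and subtracting one $N(0,2\kappa I)$ vector gives two independent estimators $\theta',\theta''\sim N(\theta,4\kappa I)$. For $i\in I_*$ put
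\[ \vartheta=\theta-\theta'\,,\qquad g_i=\ip{v_i,\vartheta}\,,\qquad y_i=Y_i-\ip{v_i,\theta'}\,. \]
Each $g_i$ is centered Gaussian with variance at most $4\kappa h\le\omega$. Hence $\max_i|g_i|\le a/4$, except with probability $2ne^{-2m}$.

We condition on a value of $\theta'$ with this property. Then the $y_i$ are independent, with
\[ \E y_i=g_i\,,\qquad\E y_i^2\le1+2\delta\,,\qquad|y_i|\le2L\,, \]
and $\theta''-\theta'\sim N(\vartheta,4\kappa I)$ is independent of them.

{\bf Step 4: Independent estimates at the replaced indices.} Mark each $i\in I_*$ independently with probability $w$. By Proposition~\ref{prop:chernoff} and \eqref{hw}, the sum of $v_iv_i^\top$ over the marked indices has norm at most $2w$, except with probability $ne^{-m}$.

Let $H$ be the matrix whose rows are the marked $v_i^\top$, each repeated $m$ times. On the above event, $4\kappa\|HH^\top\|\le8\kappa mw\le\omega$. Given the marks, we can therefore form
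\[ (W_{ij})=H(\theta''-\theta')+N\big(0,\ \omega I-4\kappa HH^\top\big)\,. \]
The entries $W_{ij}$, for marked $i$ and $j\le m$, are independent with laws $N(g_i,\omega)$.

For the analysis, replace each of these laws by its conditional law given $|W_{ij}-g_i|\le a/4$. This preserves the means, gives $|W_{ij}|\le a/2$, and costs at most $2nme^{-2m}$.

Define $(u_i,t_i)$ as in Lemma~\ref{lem:one}, using $\Pi$ exactly at the marked indices. Up to a total cost of $Cne^{-m}$ in this step, the pairs $(u_i,t_i)$, $i\in I_*$, are independent and each satisfies the conclusion of that lemma.

{\bf Step 5: Removing the noise distribution.} Number the elements of $I_*$ as $1,\dots,n_*$, and let $D_k=\sum_{i\le k}t_iv_iv_i^\top$. These matrices increase with $k$. Call $D_k$ {\it good} if $\|D_k\|\le1+3\delta$. In that case
\begin{equation}\label{reserve}
\tau^2\Gamma_*-D_k\succeq\delta I\succeq\Omega\,v_iv_i^\top\qquad\text{for every }i\,,
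\end{equation}
by \eqref{par} and \eqref{hw}. We have $\E D_{n_*}\preceq(1+2\delta)I$, and each summand has norm at most $4L^2h$. Proposition~\ref{prop:chernoff} with $x=\delta/2$ shows that $D_{n_*}$ is good except with probability $ne^{-\delta^2/(48L^2h)}\le ne^{-m}$. If it is good, the randomization computes
\[ Z=\sum_iu_iv_i+N\big(0,\ \tau^2\Gamma_*-D_{n_*}\big)\,. \]

Let $N_i\sim q_{g_i}$ be independent. For $0\le k\le n_*$ define
\[ Z_k=\sum_{i\le k}u_iv_i+\sum_{i>k}(g_i+N_i)v_i+N\big(0,\ \tau^2\Gamma_*-D_k\big) \]
if $D_k$ is good, and let $Z_k$ be a failure symbol otherwise. Thus $Z_{n_*}=Z$.

To compare $Z_k$ with $Z_{k-1}$, condition on $(u_i,t_i)_{i<k}$ and $(N_i)_{i>k}$. If $D_{k-1}$ is not good, both fail. Otherwise \eqref{reserve} allows us to define
\[ \Xi=\sum_{i<k}u_iv_i+\sum_{i>k}(g_i+N_i)v_i+N\big(0,\ \tau^2\Gamma_*-D_{k-1}-\Omega v_kv_k^\top\big)\,. \]
We can then realize
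\[ Z_{k-1}=\Xi+\big(g_k+N_k+\sqrt\Omega\,\xi\big)v_k\,,\qquad Z_k=\Xi+\big(u_k+\sqrt{\Omega-t_k}\,\xi\big)v_k\,, \]
the second identity holding whenever $D_k$ is good. The scalar factors are independent of $\Xi$. Lemma~\ref{lem:one} gives
\[ \TV(Z_k,Z_{k-1})\le2e^{-m}+\PP(D_{k-1}\text{ is good and }D_k\text{ is not})\,. \]
The events on the right are disjoint, and each implies that $D_{n_*}$ is not good. Summing over $k$ yields $\TV(Z,Z_0)\le3ne^{-m}$.

{\bf Step 6: Removing the jumps.} The vector $Z_0$ has the law of $\sum_i(G_i+N_i)v_i$ with independent $G_i\sim N(g_i,\tau^2)$. By \eqref{tilt}, the joint density of $(G_i,N_i)_i$ relative to its law for $\vartheta=0$ is proportional to
\[ \exp\Big(\tau^{-2}\sum_ig_i(G_i+N_i)\Big)=\exp\Big(\tau^{-2}\Big\langle\vartheta,\sum_i(G_i+N_i)v_i\Big\rangle\Big)\,. \]
Hence the conditional law of $(G_i)_i$ given this sum does not depend on $\vartheta$. The randomization draws $(G_i)_i$ from this conditional law at the value $Z$. Up to the errors already counted, the $G_i$ obtained are independent $N(g_i,\tau^2)$, and so
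\[ \theta'+\Gamma_*^{-1}\sum_iG_iv_i\ \sim\ N\big(\theta,\tau^2\Gamma_*^{-1}\big)\,. \]
This law does not depend on $\theta'$, so the conditioning can be removed.

Finally, $\tau^2\Gamma_*^{-1}\preceq\frac{1+4\delta}{(1-2\delta)^2}I\preceq(1+12\delta)I$. Add Gaussian noise to make the covariance equal to $(1+12\delta)I$, map the result isometrically to $V$, and add Gaussian noise of the same variance on $V^\perp$. The output is within $Cn^2e^{-m}$ of $N(\mu,(1+12\delta)I_n)$, with a numerical constant $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:kernel}]
Write $\lam=\lam_n$, $\mathbf K=(K(X_i,X_j)/n)_{i,j}$ and $B_\x=\frac1n\sum_iK_{X_i}\otimes K_{X_i}$. The projection onto $V$ is bounded above by $\mathbf K/\lam$. Therefore $h(V)\le1/(n\lam)$, which is \eqref{lev}. Given the inputs, the noise satisfies Assumption~\ref{ass} almost surely, and we apply Theorem~\ref{theo:linear} with $\mu=(f_\rho(X_i))_i$.

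The construction is measurable in the inputs. One can choose the basis of $V$ measurably and take the first partition satisfying \eqref{batch} in a fixed enumeration. The remaining steps are explicit, the conditional law in Step 6 being given by Bayes' formula.

The singular value decomposition of the sampling operator and the inequality $x1_{\{x\le\lam\}}\le2\lam^2/(x+\lam)$ for $x\ge0$ give
\[ \dist(\mu,V)^2=n\ip{f_\rho,B_\x1_{[0,\lam]}(B_\x)f_\rho}_\h\le2n\lam^2\ip{f_\rho,(B_\x+\lam)^{-1}f_\rho}_\h\,. \]
By Proposition~\ref{prop:cov}, with probability at least $1-\eta$ the right side is at most $4n\lam\,\A(\lam)^2$. For such inputs the conditional laws are $(\Delta,\eta)$-close, because $\sqrt{\ell/\delta}\,\sqrt{n\lam}\le C\ell^{26}\delta^{-2}$. Integrating over the inputs completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $p_0=1-e^{-c_0}$ and $\Lambda=6\tau/p_0$, and let $t\le\tau$. Under $\rho_1$, let $Y=-t\psi(X)$ without noise. Under $\rho_0$, let $Y=\chi\,\psi(X)$, where $\chi$ is independent of $X$, equals $\Lambda$ with probability $t/(t+\Lambda)$, and equals $-t$ otherwise.

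Then $f_{\rho_0}=0$ and $\E|\chi|^k\le2t\Lambda^{k-1}$. So \eqref{bern} holds as soon as $4t\Lambda e^{\Lambda/M}\le\sigma^2$. This condition and $t\le\tau$ define $t_0$. The obvious coupling gives
\[ \TV(\rho_0^{\otimes n},\rho_1^{\otimes n})\le n\,\nu(\psi>0)\,\frac t\Lambda\le\frac{p_0t}{6\tau}\,. \]

With probability at least $p_0$, some input satisfies $\psi(X_i)=1$. The two Gaussian target laws are therefore at distance at least
\[ p_0\,\TV\big(N(0,\tau^2),N(t,\tau^2)\big)\ge\frac{p_0t}{3\tau}\,. \]
Markov kernels do not increase total variation. By the triangle inequality, one of the two errors is at least $p_0t/(12\tau)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oneforall}]
Let $\rho\in\M(r,R,\mathcal P)$. The loss $\|B^s(\tilde f_n-f_\rho)\|^p_\h$ is bounded by a fixed power of $n$. By Theorem~\ref{theo:kernel}, \eqref{rate} and \eqref{layer}, its expectation is at most $1+o(1)$ times its expectation under \eqref{goal}, plus $O(n^{-A})$. Both terms are uniform in $\rho$.

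Under \eqref{goal}, the rescaled labels have $N(0,\sigma^2)$ noise and regression function $f_\rho/\sqrt{1+\delta_n}\in\Omega_\nu(r,R)$. The latter expectation is therefore at most $(1+\delta_n)^{p/2}$ times the maximal risk of $\hat f_n$ over $\G(r,R,\mathcal P)$.
\end{proof}

\section{Concentration Inequalities}

\begin{prop}[Matrix Chernoff inequality \cite{Tropp}]\label{prop:chernoff}
Let $S$ be a sum of independent positive semi-definite $d\times d$ matrices, each of norm at most $b$. Suppose that $s_-I\preceq\E S\preceq s_+I$. Then, for $x\in(0,1]$,
\[ \PP\big(\lam_{\max}(S)>(1+x)s_+\big)\le d\,e^{-x^2s_+/(3b)}\,,\qquad\PP\big(\lam_{\min}(S)<(1-x)s_-\big)\le d\,e^{-x^2s_-/(2b)}\,. \]
\end{prop}

\begin{prop}[\cite{RCR}]\label{prop:cov}
There is a numerical constant $C$ such that, if $\lam\ge Cn^{-1}\log(n/\eta)$, then $B+\lam\preceq2(B_\x+\lam)$ with probability at least $1-\eta$.
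\end{prop}

The reference treats $\lam\le\|B\|$. For larger $\lam$ the inequality holds trivially.

\end{document}
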